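# Exact saddle points in nonconvex vector optimization problems with σ-compact objective range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear Lagrangian $f+T\circ g$ of a constrained vector optimization problem. The objective space is a Banach space ordered by a closed pointed convex cone $D$, the constraint space is separable, and the range of $f$ lies in a σ-compact set. The mapping $g$ is arbitrary, and no convexity, constraint qualification or proper efficiency is assumed. We determine the cones for which an exact saddle point theorem holds in this generality.

With equality constraints, every efficient solution of every such problem yields a saddle point if and only if $D$ is not solid in a closed subspace of finite codimension. With cone constraints, a solution must remain efficient when the inactive part of the constraint is removed. This necessary condition is always sufficient if and only if $D$ fails a countable covering property. The latter case includes $L^p[0,1]$ for $1\le p<\infty$ and the Schatten classes, and it excludes $\ell^p$, $c_0$ and $L^\infty[0,1]$. The saddle points obtained need not be Benson proper.

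## 1. Introduction

A saddle point theorem replaces a constrained problem by an unconstrained one. For a vector objective $f$, an ordering cone $D$ and a constraint $g(x)\in-K$, the usual Lagrangian is $\mathcal L(x,T)=f(x)+T(g(x))$, where $T$ is linear and $T(K)\subset D$. Since the work of Tanino and Sawaragi [11] and Corley [3], its saddle points have been obtained from three hypotheses: convexity, a constraint qualification, and either proper efficiency or a solid ordering cone.

Much of the later literature weakens the first hypothesis [2,10,13,14] or allows approximate solutions [12]. Our starting point is the paper of Gutiérrez, Huerga and Novo [7]. They prove approximate and exact saddle point theorems for Benson proper solutions, assuming near subconvexlikeness, the Slater condition and $\operatorname{int}D^+\ne\emptyset$, and they allow $D$ to have empty interior. All these results rest on the separation of convex sets. When convexity is dropped, the usual remedy is to give up linear multipliers in favour of nonlinear Lagrangians [9] or convex processes [6].

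Here we keep the linear Lagrangian and ask for which orders the three hypotheses can be removed altogether, with no error in the conclusion. We answer this for Banach objective spaces, separable constraint spaces and objectives whose range lies in a σ-compact set. This class contains every continuous objective on $\mathbb R^n$. The constraint mapping is arbitrary.

For equality constraints, every efficient solution of every such problem yields a saddle point exactly when $D$ is not solid in a closed subspace of finite codimension (Theorem 4.2). A single multiplier then serves for all efficient solutions.

For cone constraints, complementary slackness forces a solution to remain efficient after the inactive constraints are removed. This condition is sufficient in every such problem exactly when $D$ is not *countably covered* (Theorem 4.1). We decide this property for all Banach function spaces over σ-finite measures and for the Schatten classes. For the usual orders, with $1\le p<\infty$, the outcome is as follows.

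| Objective space | Equality constraints | Cone constraints |
|---|---|---|
| $\mathbb R^n$, $C[0,1]$, $L^\infty[0,1]$ | fails | fails |
| $\ell^p$, $c_0$ | holds | fails |
| $L^p[0,1]$, Schatten classes on $\ell^2$ | holds | holds |

In place of a separating hyperplane, we construct an operator $T$ such that $y+Tz\in-D$ is equivalent to the two conditions $y\in-D$ and $z\in-K$, for all $z$ and all $y$ in a given σ-compact set.

Section 2 fixes the setting and Section 3 constructs these operators. Section 4 contains the saddle point theorems, and Section 5 treats function and operator spaces. Conclusions follow in Section 6.

## 2. Preliminaries

Let $Y$ be a real Banach space and $D\neq\{0\}$ a closed pointed convex cone in $Y$. We write $y_1\le y_2$ if $y_2-y_1\in D$, and we fix $q\in D\setminus\{0\}$. Let $Z$ be a separable normed space and $K\subset Z$ a closed convex cone with positive polar $K^+$. The case $K=\{0\}$ is allowed.

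Given a nonempty set $X$ and mappings $f:X\to Y$ and $g:X\to Z$, we consider
$$\min f(x)\quad\text{subject to}\quad g(x)\in-K.\tag{P}$$
For a cone $K'\subset Z$ put $S(K')=\{x\in X:g(x)\in-K'\}$, and let $S=S(K)$.

A point $x_0\in M\subset X$ is *efficient on $M$* if $x\in M$ and $f(x)\le f(x_0)$ imply $f(x)=f(x_0)$. It is *strictly efficient on $M$* if they imply $x=x_0$. When $M=S$ we speak of (strictly) efficient solutions of (P).

Let $\Gamma$ be the set of bounded linear operators $T:Z\to Y$ with $T(K)\subset D$.

**Definition 2.1.** A pair $(x_0,T)\in X\times\Gamma$ is a *saddle point* if

(a) $\mathcal L(x_0,T)-\mathcal L(x,T)\notin D\setminus\{0\}$ for all $x\in X$;

(b) $\mathcal L(x_0,T')-\mathcal L(x_0,T)\notin D\setminus\{0\}$ for all $T'\in\Gamma$.

This is the classical notion. It is well known that (b) is equivalent to
$$x_0\in S,\qquad T(g(x_0))=0.\tag{1}$$
Indeed, if $x_0\notin S$, some $\lambda\in K^+$ has $\lambda(g(x_0))>0$, and $T'=T+\lambda(\cdot)q$ violates (b). If $x_0\in S$, then (b) with $T'=0$ gives $T(g(x_0))=0$. The converse follows because $D$ is pointed.

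**Definition 2.2.** Let $x_0\in S$. A closed convex cone $K'\supset K$ is *saturated at $x_0$* if, for all $x\in X$,
$$f(x)=f(x_0),\ \ g(x)\in-K'\quad\Longrightarrow\quad g(x)\in K'.$$
The space $Z$ is saturated, and so is any intersection of saturated cones. We denote the smallest saturated cone by $K(x_0)$.

**Remark 2.3.** (a) If $f$ takes the value $f(x_0)$ only at $x_0$, then $K(x_0)=\operatorname{cl}(K+\mathbb Rg(x_0))$. For $K=\mathbb R^m_+$ this is the cone
$$K_I=\{z\in\mathbb R^m:z_j\ge0\text{ for all }j\in I\},$$
where $I=\{j:g_j(x_0)=0\}$. Passing from $S$ to $S(K(x_0))$ then means deleting the inactive inequalities.

(b) We have $K(x_0)=K$ if $K=\{0\}$, and also if $x_0$ is a strictly efficient solution with $g(x_0)=0$.

**Lemma 2.4.** *If $(x_0,T)$ is a saddle point, then $x_0\in S$ and $x_0$ is efficient on $S(K(x_0))$.*

**Proof.** By (1), $x_0\in S$ and $\mathcal L(x_0,T)=f(x_0)$. The closed convex cone $K'=T^{-1}(D)$ contains $K$. Let $x\in S(K')$ satisfy $f(x)\le f(x_0)$. Both $f(x)-f(x_0)$ and $T(g(x))$ lie in $-D$, so their sum is zero by Definition 2.1(a). Since $D$ is pointed, both vanish. Thus $K'$ is saturated at $x_0$, and $x_0$ is efficient on $S(K')\supset S(K(x_0))$. □

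Our assumption on the objective is somewhat weaker than σ-compactness. We use without comment that, in metrizable spaces, σ-compactness passes to continuous images, finite products and relatively open subsets.

**Definition 2.5.** A set $W\subset Y$ is *admissible* if there is a σ-compact set $W_0\subset Y$ such that
$$W\subset W_0+D,\qquad W\setminus(-D)\subset\big(W_0\setminus(-D)\big)+D.$$
Problem (P) is *admissible* if $f(X)-f(X)$ is admissible.

**Remark 2.6.** (a) Problem (P) is admissible if $f(X)$ lies in a σ-compact set. This covers continuous mappings on $\mathbb R^n$, sequentially weak-to-norm continuous mappings on reflexive spaces, and their restrictions to arbitrary subsets.

(b) Let $Y=L^p[0,1]$ with its usual order. Then $W=C[0,1]$ is admissible, and $W_0$ can be any countable uniformly dense subset of $C[0,1]$. Indeed, given $y\in W$ and $\eta>0$, there is $y_0\in W_0$ with $y-\eta\le y_0\le y$. If $y\notin-D$ and $\eta$ is small, then $y_0\notin-D$.

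The following two properties of the ordering cone govern our results.

**Definition 2.7.** (a) $D$ is *essentially solid* if $D-D$ is a closed subspace of finite codimension in which $D$ has nonempty interior.

(b) $D$ is *countably covered* if there are σ-compact sets $A_1\subset Y\setminus(-D)$ and $A_2\subset Y$ such that
$$D\subset(A_1+D)\cup(A_2-D).\tag{2}$$

The next lemma is essentially the description of compactly epi-Lipschitzian convex sets due to Borwein, Lucet and Mordukhovich [1]. We include a proof for cones.

**Lemma 2.8.** *The following statements are equivalent.*

(a) *$D$ is essentially solid.*

(b) *$Y=A-D$ for some σ-compact set $A$.*

(c) *$A-D$ has nonempty interior for some compact set $A$.*

*Consequently, if $D-D=Y$ and $\operatorname{int}D=\emptyset$, then $D\cap(A-D)$ is meager in $D$ for every σ-compact set $A$.*

**Proof.** Under (a), let $e$ be an interior point of $D$ in $D-D$, and let $N$ be a finite-dimensional complement of $D-D$. Then $A=N+\mathbb R_+e$ satisfies (b). Baire's theorem gives (b) ⇒ (c), since $A-D$ is closed when $A$ is compact.

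Assume (c), and let $B_Y$ be the closed unit ball. After translating and scaling $A$, we have $B_Y\subset A-D$. Choose a finite set $F$ with $A\subset F+\frac12B_Y$. Iterating the inclusion $B_Y\subset F+\frac12B_Y-D$ and using the closedness of $D$, we obtain
$$B_Y\subset2\operatorname{conv}F-D.$$
Hence $M=D-D$ has finite codimension, and $M\cap B_Y\subset(M\cap2\operatorname{conv}F)-D$.

The set $M\cap2\operatorname{conv}F$ lies in the convex hull of finitely many points of $D-D$, so it has an upper bound $e\in D$. Therefore $e-\operatorname{cl}(M\cap B_Y)\subset D$. This shows that $M$ is closed and that $e$ is an interior point of $D$ in $M$, which is (a).

For the last assertion we may take $A$ compact. If $A-D$ contains a neighbourhood in $D$ of some $d_0\in D$, then $D\subset\mathbb R_+(A-d_0)-D$. As $Y=D-D$, statement (b) holds, and so $\operatorname{int}D\neq\emptyset$. □

In particular, every essentially solid cone is countably covered.

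## 3. Splitting sequences

In this section $J$ stands for $\mathbb R_+$ or $\{0\}$. The first case will serve for cone constraints and the second for equality constraints.

**Definition 3.1.** Let $(v_n)\subset Y$ satisfy $\sum_n\|v_n\|<\infty$ and $Jv_n\subset D$ for all $n$. We say that $(v_n)$ *$J$-splits* a set $W\subset Y$ if, for all $y\in W$ and $s\in\ell^\infty$,
$$y+\sum_{n=1}^\infty s_nv_n\in-D\quad\Longrightarrow\quad y\in-D\ \text{ and }\ s_n\in-J\text{ for all }n.\tag{3}$$

We work under the following hypothesis.

**(H)** Either $J=\mathbb R_+$ and $D$ is not countably covered, or $J=\{0\}$ and $D$ is not essentially solid.

**Lemma 3.2.** *Assume (H). For every σ-compact set $A\subset Y$ there is $v\in Y$ with $Jv\subset D$ such that, for all $w\in A$ and $t\in\mathbb R$,*
$$w+tv\in-D\quad\Longrightarrow\quad w\in-D\ \text{ and }\ t\in-J.$$
*Every positive multiple of $v$ has the same properties.*

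**Proof.** Let $J=\mathbb R_+$. The sets
$$A_1=(0,\infty)\cdot\big(A\setminus(-D)\big),\qquad A_2=-(0,\infty)\cdot A$$
are σ-compact, and $A_1\cap(-D)=\emptyset$. Choose $v\in D$ outside $(A_1+D)\cup(A_2-D)$, and suppose that $w+tv\in-D$. If $t>0$, then $v\in-w/t-D\subset A_2-D$, which is impossible. If $t<0$, then $v\in w/|t|+D$, which forces $w\in-D$. The case $t=0$ is immediate.

Let $J=\{0\}$. By Lemma 2.8, the set $\mathbb RA-D$ is meager in $Y$, and so is its negative $\mathbb RA+D$. Choose $v$ outside both sets. Then $w+tv\in-D$ forces $t=0$, and hence $w\in-D$.

The last assertion holds because $J$ is a cone. □

**Theorem 3.3.** *Under (H), every admissible set is $J$-split by some sequence.*

**Proof.** Suppose first that $W$ is σ-compact. Give $\ell^\infty=\bigcup_k[-k,k]^{\mathbb N}$ the topology of coordinatewise convergence. Then $H=W\times\ell^\infty$ is metrizable and σ-compact. For $n\ge0$ define
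$$G_n=\{(y,s)\in H:\ y\notin-D,\ \text{ or }\ s_i\notin-J\text{ for some }1\le i\le n\}.$$
These sets increase with $n$ and are open in $H$, so $G_n=\bigcup_{k\ge1}G_{n,k}$ with each $G_{n,k}$ compact. For $n\ge1$ put
$$Q_n=\Big(\bigcup_{i,k\le n}G_{i,k}\Big)\cap\big(W\times[-n,n]^{\mathbb N}\big).$$
Then $Q_n$ is a compact subset of $G_n$, and $\bigcup_nQ_n=\bigcup_nG_n$.

We choose $v_1,v_2,\dots$ recursively so that the continuous mappings $F_n(y,s)=y+\sum_{i\le n}s_iv_i$ satisfy
$$F_n(G_n)\cap(-D)=\emptyset.\tag{4}$$
For $n=0$ this is the definition of $G_0$. Suppose that (4) holds for all indices below $n$. By compactness, for each $1\le k<n$ there is a number $r_k>0$, kept fixed from then on, such that
$$\operatorname{dist}(F_k(y,s),-D)\ge r_k\qquad\text{for all }(y,s)\in Q_k.\tag{5}$$
Apply Lemma 3.2 to the σ-compact set $F_{n-1}(H)$. Scale the resulting vector $v_n$ so that
$$\|v_n\|\le2^{-n}\quad\text{and}\quad\|v_n\|\le2^{-n}r_k/k\ \text{ for }1\le k<n.\tag{6}$$
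If $F_n(y,s)\in-D$, the lemma gives $F_{n-1}(y,s)\in-D$ and $s_n\in-J$. The first fact implies $(y,s)\notin G_{n-1}$, and then the second implies $(y,s)\notin G_n$. This proves (4) for $n$.

Now suppose that the conclusion of (3) fails for some $(y,s)\in H$. Then $(y,s)\in Q_k$ for some $k$, and (6) gives
$$\Big\|\sum_{n>k}s_nv_n\Big\|\le r_k\sum_{n>k}2^{-n}<r_k.$$
By (5), $y+\sum_ns_nv_n\notin-D$. Thus $(v_n)$ $J$-splits $W$.

Finally, let $W$ be admissible and let $(v_n)$ $J$-split the set $W_0$ of Definition 2.5. Given $y\in W$, choose $y_0\in W_0$ with $y_0\le y$, taking $y_0\notin-D$ if $y\notin-D$. If $y+\sum_ns_nv_n\in-D$, the same holds with $y_0$ in place of $y$. Hence $s_n\in-J$ for all $n$ and $y_0\in-D$, and therefore $y\in-D$. □

**Corollary 3.4.** *Let $(v_n)$ $J$-split $W$. Let $K'\subset Z$ be a closed convex cone, with $K'=\{0\}$ if $J=\{0\}$. Then there is a nuclear operator $T:Z\to Y$ with $T(K')\subset D$ such that, for all $y\in W$ and $z\in Z$,*
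$$y+Tz\in-D\quad\Longleftrightarrow\quad y\in-D\ \text{ and }\ z\in-K'.\tag{7}$$

**Proof.** The open sets $\{z:\lambda(z)>0\}$, with $\lambda\in(K')^+$ and $\|\lambda\|\le1$, cover $Z\setminus(-K')$. Since $Z$ is separable, there is a sequence $(\lambda_n)$ of such functionals with
$$-K'=\{z:\lambda_n(z)\le0\text{ for all }n\}.$$
Put $Tz=\sum_n\lambda_n(z)v_n$. Since $\lambda_n(K')\subset J$, we have $T(K')\subset D$, which gives one implication of (7). The other follows from (3). □

**Remark 3.5.** Relation (7) is an order analogue of a phenomenon that goes back to von Neumann: a nonclosed operator range in a separable Hilbert space meets some unitary copy of itself only at the origin (see [5]).

## 4. Exact saddle points

**Theorem 4.1.** *For a given ordered space $(Y,D)$, the following statements are equivalent.*

(a) *$D$ is not countably covered.*

(b) *Every admissible subset of $Y$ is $\mathbb R_+$-split by some sequence.*

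(c) *For every admissible problem (P) and every $x_0\in S$, there is a saddle point $(x_0,T)$ if and only if $x_0$ is efficient on $S(K(x_0))$.*

(d) *Whenever $X$ is a compact metric space, $f$ and $g$ are continuous, $Z=\mathbb R$, $K=\mathbb R_+$ and $g$ takes a negative value, every strictly efficient solution $x_0$ with $g(x_0)=0$ yields a saddle point $(x_0,T)$.*

**Proof.** (a) ⇒ (b) is Theorem 3.3.

(b) ⇒ (c). Necessity is Lemma 2.4. Suppose that $x_0$ is efficient on $S(K(x_0))$. Take $T$ from Corollary 3.4 with $W=f(X)-f(X)$ and $K'=K(x_0)$. Then $T\in\Gamma$, and $T$ vanishes on $K'\cap(-K')$ because $D$ is pointed. By saturation, $g(x_0)\in K'\cap(-K')$, so (1) holds.

Let $\mathcal L(x,T)\le\mathcal L(x_0,T)=f(x_0)$. By (7), $f(x)\le f(x_0)$ and $g(x)\in-K'$. Efficiency gives $f(x)=f(x_0)$, and saturation then gives $g(x)\in K'$. Thus $T(g(x))=0$ and $\mathcal L(x,T)=\mathcal L(x_0,T)$. This proves Definition 2.1(a).

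(c) ⇒ (d) follows from Remarks 2.3(b) and 2.6(a).

(d) ⇒ (a). Suppose that (2) holds. Adding $q$ to both sets, we may write $A_i=\bigcup_nA_{i,n}$ with each $A_{i,n}$ nonempty and compact. Put
$$H_n=\big(\tfrac12A_{1,n}\times\{-1\}\big)\cup\big((-A_{2,n}-q)\times\{1\}\big)\subset Y\times\mathbb R.$$
Choose $t_n>0$ so that $t_nH_n$ lies in the ball of radius $1/n$ about the origin. The set $X=\{(0,0)\}\cup\bigcup_nt_nH_n$ is compact. Let $f$ and $g$ be the two coordinate projections. Since $A_1\cap(-D)=\emptyset$, the point $x_0=(0,0)$ is strictly efficient, and all assumptions of (d) hold.

Every $T\in\Gamma$ has the form $Tz=zd$ with $d\in D$, and $\mathcal L(x_0,T)=0$. By (2), one of the following cases occurs.

If $d\ge a$ for some $a\in A_{1,n}$, then $d\ne0$ because $a\notin-D$. At $x=t_n(a/2,-1)$ we obtain
$$\mathcal L(x,T)=-\tfrac{t_n}{2}\big((d-a)+d\big)\in-D\setminus\{0\}.$$
If $d\le b$ for some $b\in A_{2,n}$, then at $x=t_n(-b-q,1)$ we obtain
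$$\mathcal L(x,T)=-t_n\big((b-d)+q\big)\in-D\setminus\{0\}.\tag{8}$$
So no pair $(x_0,T)$ is a saddle point, contrary to (d). □

**Theorem 4.2.** *For a given ordered space $(Y,D)$, the following statements are equivalent.*

(a) *$D$ is not essentially solid.*

(b) *Every admissible subset of $Y$ is $\{0\}$-split by some sequence.*

(c) *For every admissible problem (P) with $K=\{0\}$, there is a single $T\in\Gamma$ such that, for all $x_0\in X$, the pair $(x_0,T)$ is a saddle point if and only if $x_0$ is an efficient solution.*

(d) *Whenever $X$ is a compact metric space, $f$ and $g$ are continuous, $Z=\mathbb R$ and $K=\{0\}$, every efficient solution $x_0$ yields a saddle point $(x_0,T)$.*

**Proof.** (a) ⇒ (b) is Theorem 3.3, and (c) ⇒ (d) is clear.

(b) ⇒ (c). Take $T$ from Corollary 3.4 with $W=f(X)-f(X)$ and $K'=\{0\}$. Let $x_0$ be an efficient solution. Then (1) holds. If $\mathcal L(x,T)\le f(x_0)$, then (7) gives $g(x)=0$ and $f(x)\le f(x_0)$. Hence $\mathcal L(x,T)=f(x)=f(x_0)$, and $(x_0,T)$ is a saddle point. The converse is Lemma 2.4.

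(d) ⇒ (a). If $D$ is essentially solid, Lemma 2.8 gives a σ-compact set $A_2$ with $Y=A_2-D$. Repeat the construction in the preceding proof with $H_n=(-A_{2,n}-q)\times\{1\}$. The origin is the only feasible point, so it is efficient. Every multiplier has the form $Tz=zd$ with $d\in Y$, and (8) shows that it does not give a saddle point. □

**Remark 4.3.** (a) If $D-D$ is dense in $Y$, condition (a) of Theorem 4.2 says simply that $\operatorname{int}D=\emptyset$.

(b) The multiplier in Theorem 4.2(c) depends only on $Z$ and on an admissible set containing $f(X)-f(X)$. In particular, it does not depend on $g$. The multiplier in Theorem 4.1(c) depends in addition only on the cone $K(x_0)$.

(c) For one inequality constraint, $\mathcal L$ is the Lagrangian $f(x)+\lambda(g(x))d$ of [7, Remark 4.2], for a suitable direction $d\in D\setminus\{0\}$.

For finitely many inequalities, the condition on inactive constraints is automatic in two familiar situations.

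**Corollary 4.4.** *Suppose that $D$ is not countably covered, (P) is admissible and $K=\mathbb R^m_+$.*

(a) *If $X$ is a convex subset of a vector space, $f$ is $D$-convex and $g_1,\dots,g_m$ are convex, then every efficient solution yields a saddle point.*

(b) *If $X$ is a topological space, $g$ is continuous and $x_0$ is strictly efficient on $S\cap U$ for some neighbourhood $U$ of $x_0$, then $x_0$ yields a saddle point of the problem restricted to some neighbourhood of $x_0$.*

**Proof.** (a) Let $x_0$ be an efficient solution. The set $E=\{x\in S:f(x)=f(x_0)\}$ is convex, by convexity of the data and efficiency. Let $I$ be the set of indices $j$ such that $g_j$ vanishes on $E$. By averaging, we find $\bar x\in E$ with $g_j(\bar x)<0$ for all $j\notin I$.

Let $x\in S(K_I)$ satisfy $f(x)\le f(x_0)$. For small $t>0$ the point $x_t=(1-t)\bar x+tx$ is feasible, and
$$f(x_t)\le f(x_0)+t\big(f(x)-f(x_0)\big)\le f(x_0).$$
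Hence $x_t\in E$ and $f(x)=f(x_0)$. For $j\in I$ we have $0=g_j(x_t)\le tg_j(x)$, so $g(x)\in K_I$. Thus $K_I$ is saturated, and $x_0$ is efficient on $S(K_I)\supset S(K(x_0))$. Theorem 4.1 applies.

(b) Let $I$ be the set of indices active at $x_0$. Shrink $U$ so that the other inequalities hold throughout $U$. In the problem restricted to $U$, the point $x_0$ is strictly efficient on $S(K_I)$, and so $K_I$ is saturated. Theorem 4.1 applies again. □

If positivity of the multiplier is not required, the condition on inactive constraints disappears.

**Corollary 4.5.** *Suppose that $D$ is not essentially solid and (P) is admissible. There is a bounded linear operator $T:Z\to Y$, not necessarily in $\Gamma$, such that a point $x_0\in S$ is an efficient solution if and only if $f(x_0)$ is a minimal point of $\bigcup_{x\in X}\big(f(x)+T(g(x)+K)\big)$.*

**Proof.** Apply Theorem 4.2 on $X\times K$, with objective $f(x)$ and constraint $g(x)+k=0$. □

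We next return to the approximate notions used in [7,8]. For $C\subset D\setminus\{0\}$ and $\varepsilon>0$, a point $x_0\in S$ is *$(C,\varepsilon)$-efficient* if $(f(S)-f(x_0))\cap(-\varepsilon C)=\emptyset$.

**Corollary 4.6.** (a) *Suppose that $D$ is not countably covered, $f(X)$ lies in a σ-compact set, and $C=B+D$ with $B\subset D\setminus\{0\}$ σ-compact. There is one $T\in\Gamma$ such that, for all $x_0\in S$ and $\varepsilon>0$,*
$$x_0\text{ is }(C,\varepsilon)\text{-efficient}\iff\big(\mathcal L(X,T)-f(x_0)\big)\cap(-\varepsilon C)=\emptyset.$$

(b) *If $(f,g)(X)$ is compact and $(x_0,T)$ is a saddle point, then for every nonempty closed set $C\subset D\setminus\{0\}$ and every $\varepsilon>0$,*
$$\operatorname{cl}\operatorname{cone}\big(\mathcal L(X,T)+\varepsilon C-\mathcal L(x_0,T)\big)\cap(-D)=\{0\}.$$

**Proof.** (a) Use (7) with $K'=K$ and $W=f(X)-f(X)+\mathbb R_+B$, taking $y=f(x)-f(x_0)+\varepsilon b$ and $z=g(x)$.

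(b) The set $A=\mathcal L(X,T)-\mathcal L(x_0,T)$ is compact, and $A\cap(-D)=\{0\}$. Suppose that $t_n(a_n+\varepsilon c_n)\to-d$, where $t_n\ge0$, $a_n\in A$, $c_n\in C$ and $d\in D\setminus\{0\}$. We may assume that $a_n\to a\in A$ and $t_n\to t\in[0,\infty]$.

If $t=0$, then $-d\in D$, which is impossible. Otherwise $\varepsilon c_n\to-a-d/t$, with $d/\infty=0$. Hence $-a\in\varepsilon C+D\subset D\setminus\{0\}$, which is also impossible. □

Thus, for compact problems, our saddle points meet the properness requirement of [7, Definition 4.3(a)] for all closed $C$ and all $\varepsilon>0$ at once, with zero complementary slack.

**Remark 4.7.** The theorems have two limits, whatever the cone $D$.

(a) Properness cannot be required at $\varepsilon=0$. Let $X=[-1,1]\cup\{2\}$ and $K=\mathbb R_+$. Put $f(x)=xq$, $g(x)=x^2$ on $[-1,1]$ and $g(2)=-1$. The Slater condition holds and $0$ is a Benson proper solution. However, $\mathcal L(-t,T)/t\to-q$ as $t\downarrow0$, for every $T$. So Theorem 4.1 does not contain the proper saddle point theorem [7, Corollary 4.16].

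(b) Admissibility cannot be omitted. Let $f$ and $g$ be the coordinate projections on
$$X=\big((D\setminus\{0\})\times\{-1\}\big)\cup\{(-q,1),(0,0)\},$$
with $K=\mathbb R_+$. The origin is strictly efficient and its constraint is active. A multiplier $Tz=zd$ violates Definition 2.1(a) at $(d/2,-1)$ if $d\ne0$, and at $(-q,1)$ if $d=0$. For $K=\{0\}$, the set $X=(Y\times\{1\})\cup\{(0,0)\}$ gives a counterexample.

## 5. Ordering cones in function and operator spaces

We use Lyapunov's theorem [4, Chapter IX] in the following form. If $P$ is an atomless probability, $u_1,\dots,u_n\in L^1(P)$ and $0<\theta<1$, then some measurable set $G$ satisfies $P(G)=\theta$ and $\int_Gu_i\,dP=\theta\int u_i\,dP$ for all $i$.

**Lemma 5.1.** *Let $P$ be an atomless probability on $\Omega$ and let $\mathcal U\subset L^1_+(P)\setminus\{0\}$.*

(a) *If $\mathcal U$ is compact and $0<\theta<1$, there is a set $G$ with $P(G)=\theta$ and $\int_Gu\,dP>0$ for all $u\in\mathcal U$.*

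(b) *If $\mathcal U$ is σ-compact, there is a set $F$ with $\int_Fu\,dP>0$ and $\int_{\Omega\setminus F}u\,dP>0$ for all $u\in\mathcal U$.*

**Proof.** We may assume that $\mathcal U\neq\emptyset$.

(a) Let $\rho=\min_{u\in\mathcal U}\int u\,dP>0$. Apply Lyapunov's theorem to a finite $\theta\rho/2$-net of $\mathcal U$. The resulting set satisfies $\int_Gu\,dP\ge\theta\rho/2$ for all $u\in\mathcal U$.

(b) The measurable sets, modulo null sets, form a complete metric space under the distance $P(F\triangle F')$. For a nonempty compact set $\mathcal U_0\subset\mathcal U$, the function $F\mapsto\min_{u\in\mathcal U_0}\int_Fu\,dP$ is continuous, by uniform integrability. The set where it is positive is therefore open. It is also dense, since by (a) it contains $F\cup G$ for every $F$ and for sets $G$ of arbitrarily small measure. Complementation is an isometry, so Baire's theorem gives the result. □

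Let $(\Omega,\Sigma,\nu)$ be a σ-finite measure space. A *Banach function space* is a Banach space $Y$ of classes of real measurable functions with the following property: if $u$ is measurable, $y\in Y$ and $|u|\le|y|$, then $u\in Y$ and $\|u\|\le\|y\|$. It is ordered by the cone $D$ of nonnegative functions.

For $E\in\Sigma$ put $Y(E)=1_EY$ and $D(E)=1_ED$. Let $\Omega_c$ be the set that remains after removing the atoms of $\nu$, of which there are at most countably many.

**Theorem 5.2.** *The positive cone $D$ of a nonzero Banach function space is not countably covered if and only if $D(\Omega_c)$ has empty interior in $Y(\Omega_c)$.*

**Proof.** Suppose that $D(\Omega_c)$ has an interior point $e$ in $Y(\Omega_c)$. This includes the case $Y(\Omega_c)=\{0\}$. Let $A_1$ consist of the positive multiples of those indicators of atoms that belong to $Y$, and let $A_2=\mathbb R_+e$. If $d\in D$ is nonzero on some atom, then $d\in A_1+D$. Otherwise $d\in Y(\Omega_c)\subset A_2-D$. Hence (2) holds.

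Conversely, suppose that the interior is empty, and let $A_1\subset Y\setminus(-D)$ and $A_2\subset Y$ be σ-compact. Then $\nu(\Omega_c)>0$. Let $P$ be a probability on $\Omega_c$ equivalent to the restriction of $\nu$. It is atomless.

Every norm convergent sequence in $Y$ has a subsequence converging almost everywhere to the same limit. Hence $a\mapsto\min\{a^+,1\}|_{\Omega_c}$ is continuous from $Y$ into $L^1(P)$. Apply Lemma 5.1(b) to the nonzero elements of the image of $A_1$. We obtain $F\subset\Omega_c$ such that, whenever $a\in A_1$ and $a^+$ is nonzero on $\Omega_c$, it is nonzero on both $F$ and $\Omega_c\setminus F$.

The space $Y(\Omega_c)$ is the topological direct sum of $Y(F)$ and $Y(\Omega_c\setminus F)$. So for one of the two sets $E\in\{F,\Omega_c\setminus F\}$, the cone $D(E)$ has empty interior in $Y(E)$. By Lemma 2.8 and Baire's theorem, there is $d\in D(E)$ with $d\notin1_EA_2-D(E)$. Then $d\notin A_2-D$.

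Finally, each $a\in A_1$ is positive on a set of positive measure outside $E$, namely an atom or a subset of $\Omega_c\setminus E$. Since $d$ vanishes there, $d\notin A_1+D$. Hence (2) fails. □

Let $\mathcal S_p$, $1\le p<\infty$, be the real Banach space of self-adjoint operators in the Schatten $p$-class on $\ell^2$, and let $\mathcal S_\infty$ be the space of compact self-adjoint operators. We order these spaces by the cone of positive operators. They behave like $L^p$, although their diagonal parts $\ell^p$ and $c_0$ have countably covered cones.

**Theorem 5.3.** *Let $Y=L^p[0,1]$ with $1\le p<\infty$, or $Y=\mathcal S_p$ with $1\le p\le\infty$. Then $D$ is not countably covered. Moreover, the sequences that $\mathbb R_+$-split a given admissible set form a residual subset of the complete metric space*
$$\Big\{(v_n)\subset D:\ \sum_n\|v_n\|<\infty\Big\}\subset\ell^1(Y).$$

**Proof.** We claim that $D\cap\big((A_1+D)\cup(A_2-D)\big)$ is meager in $D$ for all $A_1$ and $A_2$ as in Definition 2.7(b). In each of these spaces $D-D=Y$ and $\operatorname{int}D=\emptyset$, so Lemma 2.8 deals with $A_2$. It remains to show, for compact $A_1\subset Y\setminus(-D)$, that $D\setminus(A_1+D)$ is dense in $D$. Fix $d\in D$ and $0<\theta<1$.

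In $L^p[0,1]$, apply Lemma 5.1(a) to $\{a^+:a\in A_1\}$. The function $d\,1_{[0,1]\setminus G}$ is not in $A_1+D$, and it tends to $d$ as $\theta\to0$.

In $\mathcal S_p$, the set $A_1$ is a finite union of compact sets, on each of which $\langle au,u\rangle\ge\rho$ for some unit vector $u$ and some $\rho>0$. A finite union of closed nowhere dense sets is nowhere dense, so we may assume that there is only one such set.

Let $(e_k)$ be an orthonormal sequence orthogonal to $u$. Put $w_k=\theta u+\sqrt{1-\theta^2}\,e_k$, let $P_k$ be the orthogonal projection onto the span of $w_k$, and define
$$d_k=(\mathrm{Id}-P_k)\,d\,(\mathrm{Id}-P_k)\in D.$$
Since $A_1$ is a compact set of compact operators, $\sup_{a\in A_1}\|ae_k\|\to0$. Thus, for large $k$ and all $a\in A_1$,
$$\langle aw_k,w_k\rangle\ge\theta^2\rho-2\|ae_k\|>0=\langle d_kw_k,w_k\rangle,$$
so $d_k\notin A_1+D$. Also, $d-d_k=P_kd+(\mathrm{Id}-P_k)dP_k$ is a sum of two operators of rank at most one. Hence
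$$\|d-d_k\|\le2\|dw_k\|\le2\theta\|du\|+2\|de_k\|,$$
which is small when $\theta$ is small and $k$ is large. This proves the claim, and Baire's theorem shows that $D$ is not countably covered.

For the second assertion, the last step in the proof of Theorem 3.3 allows us to take $W$ σ-compact. With the notation of that proof, let $O_k$ be the set of sequences for which $y+\sum_ns_nv_n\notin-D$ whenever $(y,s)\in Q_k$. The set $O_k$ is open, because $Q_k$ is compact and $|s_n|\le k$ on it.

By the claim, the vectors allowed in Lemma 3.2 are dense in $D$. Hence, for any $n\ge k$, we can choose $v_1,\dots,v_n$ successively, arbitrarily close to prescribed elements of $D$, so that (4) holds. Then $(v_1,\dots,v_n,0,0,\dots)\in O_k$, and so $O_k$ is dense. Every sequence in $\bigcap_kO_k$ $\mathbb R_+$-splits $W$. □

Theorems 4.1, 4.2, 5.2 and 5.3 prove all entries of the table in the Introduction. We end with a case where the multipliers can be fixed before the problem is given.

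**Corollary 5.4.** *Let $Y=L^p[0,1]$ with $1\le p<\infty$. There are $d_1,d_2,\dots\in D$ with the following property. Let $X$ be any set, let $f:X\to C[0,1]\subset Y$ and $g:X\to\mathbb R^m$ be any mappings, and let $K=\mathbb R^m_+$. Suppose that $x_0\in S$ has active set $I$ and is strictly efficient on $S(K_I)$. Then $(x_0,T)$ is a saddle point, where $Tz=\sum_{j\in I}z_jd_j$.*

**Proof.** By Remark 2.6(b) and Theorem 5.3, some sequence $(d_j)$ $\mathbb R_+$-splits $C[0,1]$. Clearly $T\in\Gamma$ and (1) holds. If $\mathcal L(x,T)\le f(x_0)$, then (3) gives $f(x)\le f(x_0)$ and $x\in S(K_I)$. Hence $x=x_0$. □

## 6. Conclusions

For admissible problems with a Banach objective space and a separable constraint space, the ordering cone alone decides whether an exact saddle point theorem holds without convexity, constraint qualifications or proper efficiency. With equality constraints, it holds precisely for the cones that are not essentially solid. With cone constraints, the necessary condition imposed by complementary slackness is always sufficient precisely for the cones that are not countably covered.

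These multipliers do not come from a scalarization. They depend very little on the problem, so they should not be read as marginal prices. In $L^p[0,1]$ with $p<\infty$, for instance, the existence of an ordinary saddle point says nothing about convexity or regularity of the constraints. This gives a further reason for the proper saddle points of [7], whose existence at $\varepsilon=0$ needs additional hypotheses for every ordering cone, by Remark 4.7(a).

## References

[1] J.M. Borwein, Y. Lucet, B. Mordukhovich, Compactly epi-Lipschitzian convex sets and functions in normed spaces, J. Convex Anal. 7 (2000) 375–393.

[2] G.Y. Chen, W.D. Rong, Characterizations of the Benson proper efficiency for nonconvex vector optimization, J. Optim. Theory Appl. 98 (1998) 365–384.

[3] H.W. Corley, Duality theory for maximizations with respect to cones, J. Math. Anal. Appl. 84 (1981) 560–568.

[4] J. Diestel, J.J. Uhl, Vector Measures, Amer. Math. Soc., Providence, 1977.

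[5] P.A. Fillmore, J.P. Williams, On operator ranges, Adv. Math. 7 (1971) 254–281.

[6] F. García-Castaño, M.Á. Melguizo-Padial, Process-based Lagrange multipliers for nonconvex set-valued optimization, arXiv:2602.06186, 2026.

[7] C. Gutiérrez, L. Huerga, V. Novo, Scalarization and saddle points of approximate proper solutions in nearly subconvexlike vector optimization problems, J. Math. Anal. Appl. 389 (2012) 1046–1058.

[8] C. Gutiérrez, B. Jiménez, V. Novo, A unified approach and optimality conditions for approximate solutions of vector optimization problems, SIAM J. Optim. 17 (2006) 688–710.

[9] X.X. Huang, X.Q. Yang, Nonlinear Lagrangian for multiobjective optimization and applications to duality and exact penalization, SIAM J. Optim. 13 (2002) 675–692.

[10] Z.F. Li, Benson proper efficiency in the vector optimization of set-valued maps, J. Optim. Theory Appl. 98 (1998) 623–649.

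[11] T. Tanino, Y. Sawaragi, Duality theory in multiobjective programming, J. Optim. Theory Appl. 27 (1979) 509–529.

[12] I. Vályi, Approximate saddle-point theorems in vector optimization, J. Optim. Theory Appl. 55 (1987) 435–448.

[13] X.M. Yang, D. Li, S.Y. Wang, Near-subconvexlikeness in vector optimization with set-valued functions, J. Optim. Theory Appl. 110 (2001) 413–427.

[14] R. Zeng, Some optimality conditions of set-valued optimization problems in locally convex topological vector spaces, arXiv:2403.02101, 2024.
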